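# A cube-root law for fake news in high-stakes labeling contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the labeling contest of Rehsmann, Roussillon and Schweinzer (2025), two firms release information at quadratic cost, and the absolute sum of their releases sets the precision of a quality label. We ask what happens as the stakes $t$, market value relative to information cost, grow. Suppose that consumers infer nothing from precision itself, that revenue losses from imprecision are integrable, and that the weaker firm gains from imprecision on average. Then every equilibrium is mixed, releases are of order $t^{1/3}$, and mislabeling has probability of order $t^{-1/3}$, however fast the ranking improves with precision. With suitably vanishing background news, and in three cases without it, all rescaled equilibria converge to one explicit pair of parabolic distributions. For ratio-, difference- and noise-based rankings with a positive quality density, no high-stakes equilibrium keeps precision independent of qualities if consumers retain their prior off the equilibrium path.

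JEL: *C7, D7, D8, L1.*

Keywords: *Labeling, Precision contests, Fake news, Hide-and-seek.*

## 1 Introduction

When contestants can influence how accurately they are ranked, the favorite wants accuracy and the underdog may want confusion. Rehsmann, Roussillon and Schweinzer (2025), henceforth RRS, model this conflict on a credence goods market. Two firms release signed amounts of information $\rho_1,\rho_2$, and a label ranks their products with precision $r=|\rho_1+\rho_2|$. RRS study pure equilibria, under a sufficient condition for existence that caps market value relative to information cost. This paper asks what happens when information, true or false, becomes cheap. Can the better firm then drown out its rival?

The answer turns on the absolute value. Fake news lowers precision only to the extent that it *cancels* the rival's release, and overshooting makes the label informative again. A liar must therefore guess how much the rival will say, and the rival wants to be hard to guess. At high stakes the contest becomes a game of hide-and-seek.

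We obtain four results. Each treats consumers as RRS do: they use the observed precision to weigh the label, but do not read it as a signal of qualities.

*First*, if revenue losses from imprecision are integrable and the weaker firm gains from imprecision on average, every high-stakes equilibrium obeys a cube-root law. Releases are of order $t^{1/3}$ and mislabeling is of order $t^{-1/3}$. In the leading example of RRS, the first-order conditions would instead predict an error exponentially small in $t^{1/4}$.

*Second*, RRS's finding that precision is independent of qualities fails at high stakes. For their ratio-, difference- and noise-based rankings with a positive quality density, no equilibrium, pure or mixed, has this property.

*Third*, we determine the limit of all equilibria exactly for RRS's piecewise-constant ranking, for exogenous prizes with an integrable error, and for nearly equal qualities. In the piecewise-constant case the consumers' beliefs are consistent with Bayes' rule. With uniform qualities, the weaker firm then enters the fight with limiting probability $97/137$.

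*Fourth*, a vanishing amount of background news extends the exact limit to every case covered by the first result. In the setting of the second result, it also yields a critical quality gap. Below this gap every high-stakes equilibrium contains fake news, and above it some equilibrium contains none.

For illustration, think of two producers filing sealed submissions on the criteria for an eco-label. If the better producer always files the same volume of evidence, its rival can commission just enough counter-evidence. So it varies the volume. Spreading it over a range $R$ costs about $R^2$. The rival then guesses right with probability about $1/R$, which is worth about $t/R$. The two amounts balance when $R^3$ is of order $t$.

### Related literature

The closest work is RRS, whose model, prizes and rankings we adopt. Earlier papers, such as Michaels (1988) and Wang (2010), let a designer choose the accuracy of a contest. Ewerhart (2017) controls all equilibria of contests with small noise by comparison with the all-pay auction. We share the aim of a statement about all equilibria, but our limit is a hiding game. Che and Gale (2000) find finitely supported equilibria in difference-form contests, a feature that recurs in Appendix A.2. Vaccari (2023) and Sanesi and Vaccari (2026) study mixed misreporting by opposed senders whose reports are observed separately.

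Garrec (2019) determines the value of zero-sum hiding games on a compact set as the detection radius vanishes. We also use the device of testing a strategy against spread-out deviations. Our game is not zero-sum, the searcher's payoff changes sign, and the region of play is determined by costs. Inverted parabolas are familiar as Thomas–Fermi profiles in congestion games with quadratic costs (Bonnemain, Gobron and Ullmo, 2020). To our knowledge, the equilibrium limits below are new.

Section 2 sets out the model and Section 3 the results. Appendix A contains examples, Appendix B existence, and Appendix C the proofs.

## 2 Model of a labeled credence market

### 2.1 Supply side

Qualities $\theta=(\theta_1,\theta_2)$, with $\theta_1>\theta_2>0$, are drawn from a prior with bounded support and observed by both firms. Their means satisfy $m_1\le 2m_2$, which follows from assumption (A1) and Lemma 2 of RRS. The prior is *regular* if $\theta$ orders two independent draws from a continuous positive density on some $[0,\bar\theta]$, as in RRS.

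Firm $i$ releases $\rho_i\in\mathbb R$ at cost $\delta\rho_i^2/2$. The label ranks firm 2 first with probability $e(\theta,r)$, where $r=|\rho_1+\rho_2|$. This error is measurable in $\theta$, and continuous and nonincreasing in $r$. It equals $1/2$ at $r=0$ and tends to zero as $r\to\infty$.

RRS consider four rankings. Three have the form $e=\Psi(\kappa r)$ for a quality gap $\kappa$, and we call them *cardinal*:

| Ranking | $\Psi(v)$ | $\kappa$ |
|---|---|---|
| Ratio-based | $1/(1+\exp v)$ | $\log(\theta_1/\theta_2)$ |
| Difference-based | $(1/2-v)_+$ | $\theta_1-\theta_2$ |
| Noise-based | $\Phi(-v)$, with $\Phi$ standard normal | $\theta_1-\theta_2$ |

The fourth, *piecewise-constant*, ranking has $e=1/(\gamma r+2)$ with $\gamma>0$.

### 2.2 Demand side

Consumer tastes are uniform on $[0,s]$. Put $\hat\theta=m_1+m_2$. The expected quality difference between the first- and second-ranked products is $\hat\theta D(r)$, where
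$$D(r)=\mathbb E\big[(1-2e(\theta,r))(\theta_1-\theta_2)\big]/\hat\theta .$$
This rises from $0$ to $\bar D=(m_1-m_2)/\hat\theta\le 1/3$. By equation (23) of RRS, price competition gives the firm ranked $k$th the revenue $s\hat\theta\,\pi^k(D(r))$, where
$$\pi^1(D)=\frac{4D(1+D)^2}{(3+5D)^2},\qquad \pi^2(D)=\frac{D(1-D^2)}{(3+5D)^2}.$$
We use these *market prizes* unless we specify *exogenous prizes*, which are constants $\pi^1>\pi^2$.

### 2.3 Labeling contest

The *stakes* are $t=s\hat\theta/\delta$. Write $\Delta=\pi^1-\pi^2$, $\bar\Delta=\Delta(\bar D)$ and $j_k(r)=\pi^k(\bar D)-\pi^k(D(r))$. Fix $\theta$ and suppress it. Relative to a perfect label, firm 1 loses $a$ and firm 2 gains $b$, where
$$a(r)=e(r)\Delta(D(r))+j_1(r),\qquad b(r)=e(r)\Delta(D(r))-j_2(r).$$
In the terms of RRS, the common term is the categorization effect and $j_k$ is the differentiation effect. Up to constants and the factor $\delta$,
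$$\text{firm 1 minimizes } t\,a(r)+\rho_1^2/2,\qquad \text{firm 2 maximizes } t\,b(r)-\rho_2^2/2. \tag{1}$$
An *equilibrium* is a Nash equilibrium of (1), possibly mixed. Its *mislabeling probability* is $M=\mathbb E\,e(r)$. Unless stated otherwise, $\theta$ is fixed as $t\to\infty$.

### 2.4 Timing and beliefs

Releases are simultaneous. Consumers then see $r$ and the label, and prices are set. As in the payoffs of RRS, $D(r)$ is computed from the prior at every $r$.

This agrees with Bayes' rule whenever $r$ is independent of $\theta$. That holds if the prior is degenerate, so that consumers know the two qualities but not who has which. It also holds under the piecewise-constant ranking if the same equilibrium is played at every $\theta$, since (1) then does not depend on $\theta$. With exogenous prizes, beliefs play no role.

An *uninformative equilibrium* of the market assigns an equilibrium of (1) to almost every $\theta$ so that the law of $r$ does not depend on $\theta$. The pure equilibria of RRS are of this kind.

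## 3 Results

### 3.1 Preliminaries

**Lemma 1.** *The function $a$ is nonincreasing with limit zero. Moreover, $|b|\le a$ and $b\le\bar\Delta e\le a$.*

Define
$$A=2\int_0^\infty a\,dr,\qquad B=2\int_0^\infty b\,dr,\qquad I=2\int_0^\infty e\,dr .$$
If $A<\infty$, then $B$ and $I$ are finite. The condition $B>0$ says that firm 2 gains from imprecision on average.

**Lemma 2.** *Under a cardinal ranking, $A<\infty$. There is $\bar\kappa\in(0,\infty)$ such that $B>0$ for $\kappa<\bar\kappa$ and $B<0$ for $\kappa>\bar\kappa$. As $\kappa\to0$, we have $A\sim B\sim\bar\Delta I\to\infty$.*

Appendix A.1 verifies $B>0$ in the leading example of RRS.

### 3.2 The cube-root law

**Proposition 1.** *Let $A<\infty$ and $B>0$. Put $\lambda=B/A$ and $n=(tA)^{1/3}$, and fix $h>0$. For all sufficiently large $t$, both firms randomize in every equilibrium, and:*

1. *$|\rho_i|\le 6n/5$ almost surely, and $\mathbb E\rho_i^2\ge\lambda^2n^2/30$;*
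2. *the mislabeling probability satisfies*
$$\frac{\lambda^{5/3}}{7}\,\frac{A^{2/3}}{\bar\Delta\,t^{1/3}}\le M\le\frac23\,\frac{A^{2/3}}{\bar\Delta\,t^{1/3}};$$
3. *$\Pr(\rho_1\rho_2<0,\ |\rho_2|>|\rho_1|)\ge\lambda^2/200$;*
4. *$\Pr(r\le hn)\le 3h/\lambda$.*

The ranking technology affects the constants but not the exponent. Even the difference-based ranking, which is error-free beyond a finite precision, mislabels at rate $t^{-1/3}$. By part 3, the weaker firm opposes and outspends its rival with probability bounded away from zero. In the pure equilibria of RRS this never happens.

Since $A$ grows as the quality gap shrinks, closer rivals fight over a wider range. Precision must then carry information.

**Corollary 1.** *Under a cardinal ranking and a regular prior, no uninformative equilibrium exists once $t$ is sufficiently large.*

### 3.3 The parabolic law

For $\lambda\in(0,1]$ put
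$$p=\min\{1,2\lambda\},\qquad w=\min\{1,1/(2\lambda)\}.$$
Let $X$ have density $\frac{1-w}{2}+\frac{3w}{2}x^2$ on $[-1,1]$. Independently, let $Y$ be zero with probability $1-p$, and otherwise have density $\frac34(1-y^2)$ on $[-1,1]$.

**Definition 1.** The *parabolic law* holds with parameters $(A,I,\lambda)$ if, along every sequence of equilibria with $t\to\infty$,
$$\frac{(\rho_1,\rho_2)}{R}\Rightarrow(X,Y)\quad\text{and}\quad M\sim\frac{p(5-2w)}{10}\,\frac IR,\qquad\text{where } R=\Big(\frac{3p\,tA}{2}\Big)^{1/3}.$$

The stronger firm favors large releases, which are expensive to cancel. The weaker firm favors small ones. If $\lambda<1/2$, it stays out of the fight with probability $1-2\lambda$.

**Proposition 2.** *The parabolic law holds in each of the following cases.*

*(a) The ranking is piecewise-constant. Here the integrals diverge, and the parameters are $I=\frac{2\log t}{3\gamma}$, $A=a_*I$ and $\lambda=b_*/a_*$, where*
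$$a_*=\frac{\bar D(1+\bar D)(33+62\bar D+65\bar D^2)}{(3+5\bar D)^3},\qquad b_*=\frac{\bar D(3+49\bar D+73\bar D^2+35\bar D^3)}{(3+5\bar D)^3}.$$

*(b) Prizes are exogenous and $I<\infty$. Here $\lambda=1$.*

*(c) The ranking is cardinal, the prior is fixed, and $\theta$ varies with $t$ so that $\kappa\to0$ and $\kappa^2t\to\infty$. Here $\lambda=1$, and $A$ and $I$ are evaluated at $\theta$.*

For qualities uniform on $[0,1]$ we have $\bar D=1/3$, and case (a) gives
$$p=\frac{97}{137},\qquad w=1,\qquad R^3=\frac{194\,t\log t}{1029\,\gamma},\qquad M\sim\frac{p\log t}{5\gamma R}.$$

**Remark 1 (Signs).** Only the relative sign of the two releases matters, which is why the limit is symmetric. One may prefer to require $\rho_1\ge0$. In Propositions 2 and 3(a), the releases divided by $2^{1/3}R$ then converge to $(|X|,-|Y|)$. So whenever firm 2 fights, it releases negative information. It overturns the sign of the aggregate with limiting probability $\Pr(|Y|>|X|)=p(3-2w)/8$, which is $1/4$ when $\lambda=1$.

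### 3.4 Background news

Outside the cases of Proposition 2, firms may coordinate on interlocking grids, and this can change the limit (Appendix A.2). A little outside information rules this out. The contest *with background news* has
$$r=|\rho_1+\rho_2+\sigma\xi|,$$
where $\xi$ is standard logistic and drawn after the releases. We let $\sigma\to\infty$ with $\sigma=o(t^{1/3})$, so this news vanishes on the scale of the cube-root law.

**Proposition 3.** *Consider the contest with background news, and let $A<\infty$.*

*(a) If $B>0$, the parabolic law holds with parameters $(A,I,B/A)$.*

*(b) Suppose $B<0$ and $b$ is eventually nondecreasing. The latter holds for a cardinal ranking with a regular prior. Then for all large $t$ there is an equilibrium with $\rho_1,\rho_2\ge0$ almost surely and $\mathbb E\rho_i^2=o(t^{2/3})$.*

**Remark 2 (Close rivals lie).** Take a cardinal ranking, a regular prior and background news. By Lemma 2 and Proposition 3, opposed releases are unavoidable at high stakes if $\kappa<\bar\kappa$, and avoidable if $\kappa>\bar\kappa$. In the moderate-stakes examples of RRS, by contrast, the weaker firm obfuscates when the gap is wide.

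## 4 Concluding remarks

Cheap information does not let the better firm silence a rival that gains from confusion on average. It leads to a race in which each firm's release is random and label accuracy improves slowly. Doubling the stakes doubles market revenue, but under Proposition 3(a) it removes only about a fifth of the labeling errors.

Two questions remain open. We do not characterize all equilibria when $B\le0$. And Corollary 1 shows that, for cardinal rankings with a regular prior, Bayesian consumers cannot keep their prior after every $r$. We do not solve the signaling game that results. In that setting, our rates describe consumers who ignore this signal.

## Appendix A: Examples

### A.1 Ratio-based ranking

Take qualities uniform on $[0,1]$ and $\theta=(3/4,1/4)$, as in RRS, so that $e=1/(1+3^r)$. The ratio $\theta_2/\theta_1$ is uniform and independent of $\theta_1$. Hence $z=3D$ satisfies
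$$1-z(r)=4\int_0^1(1-v)\frac{v^r}{1+v^r}\,dv\le\frac4{(r+1)(r+2)} .$$
The function $z$ is concave and increasing, with $z(0)=0$ and $z(1)=8\log2-5>1/2$. So $z\ge\min\{r,1\}/2$.

Concavity of $\Delta$ gives $\Delta\ge 2z/21$. Using $e\ge\frac12-\frac r4\log3$ on $[0,1]$,
$$147\int_0^\infty e\Delta\,dr\ge7\Big(\frac14-\frac{\log3}{12}+\frac{\log(4/3)}{\log3}\Big)>2.9 .$$
Next, $147j_2=(1-z)k(z)$, where $k(z)=(162-99z-49z^2)/(9+5z)^2$ decreases on $[0,1]$, with $k(0)=2$ and $k(1/2)<0.76$. Thus
$$147\int_0^\infty j_2\,dr\le\frac32+0.76\cdot4\log\frac32<2.8 .$$
Therefore $B>0$, and $M$ is of order $t^{-1/3}$.

For comparison, the summed first-order conditions of RRS read $r=t\,(\pi^1+\pi^2)'(D)\,D'(r)$. Since $D'(r)$ is of order $r^{-3}$, their solution is of order $t^{1/4}$, and its error is at most $3^{-r}$.

### A.2 Difference-based ranking

Let $\kappa=1/4$, so that $e=T/4$ with $T(r)=(2-r)_+$. Put $a_0=a(1)$ and $b_0=b(1)$, and suppose $b_0>a_0/2$. For an integer $N$ let
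$$t=\frac{N(4N^2-1)}{3a_0},\qquad C=\Big(\frac{b_0}{a_0}-\frac12\Big)\frac{4N^2-1}{6}.$$
Consider the following strategies, whose probabilities sum to one.

- Firm 1 plays each odd $x$ with $|x|<2N$ with probability $f(x)/(tb_0)$, where $f(x)=x^2/4+C$.
- Firm 2 plays $\rho_2=-y$, for each even $y$ with $|y|\le 2N$, with probability $v(y)/(ta_0)$, where $v(y)=N^2-y^2/4$.

As $N\to\infty$, $\rho_1/(2N)$ converges to $X$ with $w=a_0/(2b_0)$.

*Exogenous prizes.* Here $a=b=a_0T$. Between consecutive even points of $[-2N,2N]$, firm 1's objective is a convex parabola with minimum $2N^2-1/2$ at the odd midpoint. Outside that interval it is at least $2N^2$. Between consecutive odd points of firm 1's support, firm 2's objective is a concave parabola with maximum $2C+1/2$ at the even midpoint. Further out it is no larger, because nonnegative weights are dropped. So the profile is an exact equilibrium, in agreement with Proposition 2(b).

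*Market prizes.* Let the prior put probability $\eta$ on $\theta=(9/8,7/8)$ and $1-\eta$ on $(5/4,3/4)$, and consider the first pair. Then
$$D(r)=\eta\min\{r,2\}/16+(1-\eta)\min\{r,1\}/4 .$$
We have $a=b=0$ on $[2,\infty)$, and both $a_0$ and $b_0$ equal $\Delta(D(1))/4+O(\eta)$.

On $[1,2]$, $D=\bar D-\eta e/4$. Hence $a/e$ has derivative $\eta\Delta'/16+O(\eta^2)>0$, and $b/e$ has derivative $O(\eta)$. For $d\in[0,1]$, the proof of Lemma 1 gives a constant $c>0$, independent of small $\eta$, with
$$a(1-d)\ge a_0+d\big(\Delta(D(1))/4+c\big),\qquad b(1-d)\le b_0+d\big(\Delta(D(1))/4-c\big).$$
For small $\eta$ it follows that $a\ge a_0T$, and that there are $0\le c_-<c_+\le1$ with
$$b(1-d)\le b_0(1+c_-d),\qquad b(1+d)\le b_0(1-c_+d).$$

Firm 1's objective is at least the one computed above and equals it at odd points, so firm 1 best responds. If firm 2 moves by $d\le1$ from a point of its support, it gains at most $d\,(4N-(c_+-c_-)C)$. This is nonpositive for large $N$. At $|y|\ge2N-1$ its gain is at most $2N-(1-c_-)f(2N-1)$, which is negative for large $N$. So the profile is again an equilibrium.

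As $\eta\to0$, $b_0/a_0\to1$, while $A-B=2\int(j_1+j_2)$ stays bounded away from zero and $A$ stays bounded. The limit of $B/2$ is at least $\frac7{24}\Delta(1/4)-\pi^2(1/4)>0$. Thus $0<B/A<b_0/a_0$ for small $\eta$, and these equilibria converge with a different $w$ from that in Proposition 3(a). Background news cannot in general be dropped from that statement.

## Appendix B: Equilibrium existence

Since $|b|\le a\le a(0)$, any release with $\rho_i^2/2>2t\,a(0)$ is strictly dominated by zero. A game with compact intervals of actions and continuous payoffs has a mixed equilibrium (Glicksberg, 1952). Hence (1) has an equilibrium for every $t$. The same holds with background news, and when either release is required to be nonnegative.

## Appendix C: Proofs

**Proof of Lemma 1.** With $\omega=3+5D$ and $\Pi=\pi^1+\pi^2$,
$$125\,\Pi=3\omega+13-\frac{34}\omega-\frac{96}{\omega^2},\qquad 25\,\Delta=\omega-1-\frac6\omega,\qquad125\,D\Delta=\omega^2-4\omega-3+\frac{18}\omega .$$
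So $\Pi$ and $\Delta$ are increasing and strictly concave, and $D\Delta$ is convex. Also $(\pi^2)'=(3-5D-9D^2-5D^3)/\omega^3>0$ on $[0,1/3]$, so $j_2\ge0$ and $b\le\bar\Delta e$.

Write $a=H+G$ and $b=H-G$, where
$$G=\tfrac12\big(\Pi(\bar D)-\Pi(D)\big),\qquad H=\tfrac12\bar\Delta-\big(\tfrac12-e\big)\Delta(D).$$
Both are nonnegative and nonincreasing in $r$ with limit zero, and $H\ge\bar\Delta e$. The claims follow. With exogenous prizes, $a=b=\bar\Delta e$. ∎

**Proof of Lemma 2.** We have
$$\int_0^\infty(\bar D-D)\,dr=\frac2{\hat\theta}\,\mathbb E\Big[\frac{\theta_1-\theta_2}\kappa\Big]\int_0^\infty\Psi<\infty,$$
because $(\theta_1-\theta_2)/\kappa\le\max\{1,\theta_1\}$. So $\int j_1$ and $\int j_2$ are finite and positive, and they do not depend on the realized $\theta$. The remaining term is
$$\int_0^\infty e\Delta\,dr=\frac1\kappa\int_0^\infty\Psi(v)\,\Delta(D(v/\kappa))\,dv .$$
It is continuous and strictly decreasing in $\kappa$, and vanishes as $\kappa\to\infty$. As $\kappa\to0$ it is asymptotic to $\bar\Delta\kappa^{-1}\int\Psi=\bar\Delta I/2$. ∎

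The propositions rest on one lemma. Let $\alpha_k,\beta_k$ be bounded, continuous, even functions on $\mathbb R$ with $|\beta_k|\le\alpha_k$. Say they *concentrate with ratio* $\lambda$ if, for every $\varepsilon>0$,
$$\sup_{|z|\ge\varepsilon}\alpha_k(z)\to0,\qquad\int_{-\varepsilon}^\varepsilon\alpha_k\to1,\qquad\int_{-\varepsilon}^\varepsilon\beta_k\to\lambda .$$
Let $(\mu_k,\nu_k)$ be an equilibrium of the game in which player 1 chooses $x$ to minimize $\alpha_k(x-y)+x^2/2$ and player 2 chooses $y$ to maximize $\beta_k(x-y)-y^2/2$. Put $U_k=\mathbb E\,\alpha_k(x-y)$ and $W_k=\mathbb E\,\beta_k(x-y)$.

**Lemma A.** *Suppose the kernels concentrate with ratio $\lambda\in(0,1]$. Every subsequence has a further subsequence along which $(\mu_k,\nu_k,U_k,W_k)$ converges to some $(\mu,\nu,U,W)$, the measures weakly. There are $L$ and $u$, with $3\lambda/4\le L^3\le3/2$ and $0\le u\le L^2/2$, such that:*

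1. *the supports of $\mu_k$ and $\nu_k$ eventually lie in every neighborhood of $[-L,L]$;*
2. *$\lambda\mu\le(u+x^2/2)\,dx$ and $\nu\ge g\,dx$, where $g(x)=(L^2-x^2)_+/2$;*
3. *$U\le L^2/2$ and $W\ge\lambda L^2/5$.*

*If also $\limsup(W_k-\lambda U_k)\le0$, then the whole sequence converges. In that case $L^3=3p/2$, the limits $\mu$ and $\nu$ are the laws of $LX$ and $LY$, and $W/\lambda=U=p(5-2w)/(10L)$.*

*Proof. Step 1: bounds.* Let $\ell_k$ and $u_k$ be the players' equilibrium values. For all $x$ and $y$,
$$(\alpha_k*\nu_k)(x)\ge\ell_k-x^2/2,\qquad(\beta_k*\mu_k)(y)\le u_k+y^2/2. \tag{2}$$
Equality holds on the supports of $\mu_k$ and $\nu_k$, respectively.

For continuous $\zeta$ with compact support, concentration gives $\alpha_k*\zeta\to\zeta$ and $\beta_k*\zeta\to\lambda\zeta$ uniformly. By Fubini's theorem,
$$\int\zeta\,(\alpha_k*\nu_k)\,dx=\int\zeta\,d\nu_k+o(1),\qquad\int\zeta\,(\beta_k*\mu_k)\,dy=\lambda\int\zeta\,d\mu_k+o(1). \tag{3}$$

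Integrate (2) against a continuous probability density supported in $[-\varepsilon,\varepsilon]$. By (3), $\ell_k$ is bounded above and $\liminf u_k\ge-\varepsilon^2/2$. Hence $\liminf u_k\ge0$. The equalities in (2) and $\beta_k\le\alpha_k$ give
$$u_k\le W_k\le U_k\le\ell_k. \tag{4}$$

Since $\alpha_k\ge0$, the measure $\mu_k$ is supported on $|x|\le L_k:=\sqrt{2\ell_k}$. If $|y|\ge L_k+\varepsilon$, player 2 obtains at most $o(1)-\varepsilon^2/2$, which is eventually below $u_k$. So all supports lie in a fixed compact set. Pass to a subsequence along which the measures, $U_k$, $W_k$, $L_k\to L$ and $u_k\to u$ all converge. This gives part 1, $0\le u\le L^2/2$, and $U\le L^2/2$.

*Step 2: the limit.* Integrate (2) against $\zeta\ge0$, using $\alpha_k*\nu_k\ge0$ and (3). This gives part 2. Taking total masses,
$$2L^3/3\le1,\qquad\lambda\le2uL+L^3/3\le4L^3/3 .$$
The equalities in (2) give $U=\int g\,d\mu$ and $W=\int(u+y^2/2)\,d\nu$. Part 2 then yields the key chain
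$$\lambda U=\lambda\int g\,d\mu\ \le\ \int g(x)\Big(u+\frac{x^2}2\Big)dx\ \le\ \int\Big(u+\frac{y^2}2\Big)d\nu=W. \tag{5}$$
The middle term equals $2uL^3/3+L^5/15$, which is at least $(L^2/5)(2uL+L^3/3)\ge\lambda L^2/5$. This proves part 3.

*Step 3: equality.* If $W\le\lambda U$, both inequalities in (5) are equalities. By the first, $\mu$ has density $(u+x^2/2)/\lambda$ on $[-L,L]$, so $\lambda=2uL+L^3/3$. By the second, $\nu-g\,dx$ is zero if $u>0$, and is concentrated at the origin if $u=0$.

- If $u>0$, then $2L^3/3=1$ and $\lambda=2uL+1/2>1/2$.
- If $u=0$, then $L^3=3\lambda$, and $2\lambda=2L^3/3\le1$.

In both cases $2L^3/3=p$ and $2uL=\lambda-p/2$. Rescaling by $L$ gives the laws of $X$ and $Y$. Finally,
$$U=\frac{L^2}2(1-\mathbb EX^2)=\frac{L^2(5-2w)}{15}=\frac{p(5-2w)}{10L}.$$
All subsequential limits agree, so the whole sequence converges. ∎

To apply the lemma, put $n=(tA)^{1/3}$, $x=\rho_1/n$ and $y=-\rho_2/n$. For a function $\chi$ of precision, write $\chi_n(z)=(n/A)\chi(n|z|)$. Dividing (1) by $n^2$ gives the game of Lemma A with kernels $a_n$ and $b_n$. We drop the index along sequences of stakes and write $U_t,W_t$. Lemma 1 gives
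$$W_t\le(n/A)\,\bar\Delta M\le U_t. \tag{6}$$
When the last part of Lemma A applies, $nL=R$. The parabolic law then follows once we show $M\sim UI/n$.

**Proof of Proposition 1.** Since $a$ is monotone and integrable, $r\,a(r)\to0$. So $a_n,b_n$ concentrate with ratio $B/A$. It suffices to verify the bounds, with slack, in every subsequential limit from Lemma A.

We have $L\le(3/2)^{1/3}<6/5$, and $\mu$ has a density bounded by $L^2/\lambda<3/(2\lambda)$. Hence $\int x^2d\mu\ge\lambda^2/27$. Also $\int y^2d\nu\ge2L^5/15\ge\lambda^2/27$. This proves part 1. Neither limit is a point mass, so both firms eventually randomize. The limit law of $x-y$ inherits the density bound, which proves part 4.

Part 2 follows from (6), because
$$W\ge\lambda(3\lambda/4)^{2/3}/5>\lambda^{5/3}/7,\qquad U\le(3/2)^{2/3}/2<2/3 .$$

For part 3, let $d=\lambda/(4L^2)\le L/3$. The density bound gives $\mu(0<|x|<L-d)\ge1/2$. Each of $(L-d,L)$ and $(-L,-L+d)$ has $\nu$-mass at least $Ld^2/4\ge\lambda^2/96$. So the open set $\{xy>0,\ |y|>|x|\}$ has limit measure at least $\lambda^2/192$. ∎

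**Proof of Corollary 1.** Suppose uninformative equilibria exist along a sequence $t\to\infty$. Discard the countably many exceptional null sets of qualities. Arbitrarily small gaps have positive probability. By Lemma 2 we can therefore choose $\theta'$ with $B'>0$, and then $\theta''$ with $B''/A''\ge3/4$ and $A''\ge8000A'$. Thus $n''\ge20n'$.

For large $t$, Proposition 1(1) at $\theta'$ gives $r\le12n'/5<n''/8$ almost surely. Proposition 1(4) at $\theta''$ gives $\Pr(r\le n''/8)\le1/2$. The two laws of $r$ differ, a contradiction. ∎

**Proof of Proposition 2.** (a) Here $D=(1-2e)\bar D$, so $a$ and $b$ are smooth functions of $e\in[0,1/2]$ that vanish at $e=0$. Their slopes there are $\bar\Delta+2\bar D(\pi^1)'(\bar D)=a_*$ and $\bar\Delta-2\bar D(\pi^2)'(\bar D)=b_*$. Hence $a\sim a_*/(\gamma r)$ and $b\sim b_*/(\gamma r)$. Since $\log n\sim\frac13\log t$,
$$\sup_{|z|\ge\varepsilon}a_n=O(1/A),\qquad\int_{-\varepsilon}^\varepsilon a_n\sim\frac{2a_*\log n}{\gamma A}\to1,\qquad\int_{-\varepsilon}^\varepsilon b_n\to\lambda .$$

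By the proof of Lemma 1, $G$ is strictly convex in $e$, and $H=\bar\Delta/2-D\Delta(D)/(2\bar D)$ is concave in $e$. Both vanish at $e=0$. So $G/H$ increases strictly in $e$, and $b/a=(1-G/H)/(1+G/H)$ decreases strictly from its limit $\lambda$. Thus $b\le\lambda a$ and $W_t\le\lambda U_t$. The last part of Lemma A applies and gives $\lambda U_t-W_t\to0$.

For any $\eta>0$ there is $c_\eta>0$ with $\lambda a-b\ge c_\eta a\ge c_\eta\bar\Delta e$ on $\{e\ge\eta\}$. This event therefore contributes $o(1)$ to both $U_t$ and $(n/A)M$. On its complement, $a/e=a_*+O(\eta)$. Hence $(n/A)\,a_*M\to U$, that is, $M\sim UI/n$.

(b) Here $a=b=\bar\Delta e$ and $A=\bar\Delta I$. The kernels concentrate with ratio one, $W_t=U_t$, and (6) gives $M\sim UI/n$.

(c) By the proof of Lemma 2, $\kappa A$ has a positive finite limit. So $(n\kappa)^3=\kappa^2t\cdot\kappa A\to\infty$, and
$$\int_{|z|\ge\varepsilon}a_n\le\frac2A\Big(\frac{\bar\Delta}\kappa\int_{\varepsilon n\kappa}^\infty\Psi+\int_0^\infty j_1\Big)\to0 .$$
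Monotonicity of $a$ turns this into the uniform bound that concentration requires. The ratio is $\lim B/A=1$, and $W_t\le U_t$ by (4). Lemma A, (6) and $A\sim\bar\Delta I$ finish the proof. ∎

**Proof of Proposition 3.** Let $\varphi$ be the logistic density and $\varphi_\tau(z)=\varphi(z/\tau)/\tau$. With $\tau=\sigma/n\to0$, the rescaled kernels are $a_n*\varphi_\tau$ and $b_n*\varphi_\tau$. For $|z|\ge\varepsilon$, the first is at most $a_n(\varepsilon/2)+\varphi_\tau(\varepsilon/2)$, which tends to zero. Its mass outside $[-\varepsilon,\varepsilon]$ also vanishes. So the kernels concentrate with ratio $\lambda=B/A$.

(a) Let $\psi=\varphi_\tau*\mu_t$ and $S=\max\psi$. Since $|\varphi'|\le\varphi$, the function $\psi$ is Lipschitz with constant $S/\tau$. For $\chi\in\{a,b,e\}$, dominated convergence and $\sigma\to\infty$ give
$$\Big\|\chi_n*\psi-\psi\int\chi_n\Big\|_\infty\le\frac{2S}A\int_0^\infty|\chi(v)|\min\{1,v/\sigma\}\,dv=o(S). \tag{7}$$

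As $\varphi$ is even and unimodal, $\psi$ attains its maximum at some $y_0\in[-L_t,L_t]$. At this point, (2), (4) and (7) give
$$(\lambda-o(1))\,S\le u_t+y_0^2/2\le2\ell_t .$$
So $S$ is bounded. Put $J_t=\int\psi\,d\nu_t$ and integrate (7) against $\nu_t$:
$$U_t=J_t+o(1),\qquad W_t=\lambda J_t+o(1),\qquad nM=IJ_t+o(1).$$
The last part of Lemma A applies, and $M\sim UI/n$.

(b) Extend $a$ and $b$ evenly, and put $\tilde a=a*\varphi_\sigma$ and $\tilde b=b*\varphi_\sigma$. Convolution with $\varphi_\sigma$ preserves monotonicity in $|z|$ for bounded even functions: this is immediate for indicators of symmetric intervals, and follows by superposition. So $\tilde a$ is nonincreasing in $|z|$. We show that $\tilde b$ is nondecreasing in $|z|$ for large $\sigma$.

Write $b=b^\sharp+b^\flat$, where $b^\sharp(z)=b(\max\{|z|,K\})$ and $b^\flat$ is supported on $[-K,K]$. Since $K\,b(K)\to0$, we can fix $K$ so large that $b^\sharp$ is nondecreasing in $|z|$ and $\int b^\flat<0$.

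For $z>0$ and $0\le v\le1$,
$$\varphi'(z-v)+\varphi'(z+v)=2\varphi'(z)\big(1+O(v^2)\big)$$
uniformly in $z$. Indeed, the Taylor remainder is $\int_0^v(v-q)\,[\varphi'''(z+q)+\varphi'''(z-q)]\,dq$. Because $\varphi'''$ is odd, Lipschitz and $O(\exp(-|z|))$, the bracket is $O(\min\{z,1\}\exp(-z))$. This is also the order of $|\varphi'(z)|=\varphi(z)\tanh(z/2)$. Consequently, for large $\sigma$ and all $z>0$,
$$(b^\flat*\varphi_\sigma)'(z)=\sigma^{-2}\varphi'(z/\sigma)\Big(\int b^\flat+O(\sigma^{-2})\Big)>0 .$$
Hence $\tilde b$ is nondecreasing in $|z|$, and $0\le-\tilde b\le\tilde a$.

Both firms' revenues now increase with $|\rho_1+\rho_2|$. Take an equilibrium of the game restricted to nonnegative releases. Against a nonnegative release, $\rho$ is never better than $|\rho|$, so this is an equilibrium of the full game. By releasing $\varepsilon n$, either firm limits its lost revenue plus cost to $t\,\tilde a(\varepsilon n)+\varepsilon^2n^2/2=(\varepsilon^2/2+o(1))n^2$. Lost revenue is nonnegative, so $\mathbb E\rho_i^2=o(n^2)$.

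It remains to check that $b$ is eventually nondecreasing for a cardinal ranking with a regular prior. Under the difference-based ranking, $b=-j_2$ for large $r$. For the other two, $-\Psi'$ is positive and decreasing, and gaps below $\kappa/2$ have positive probability. So $D'(r)\ge c\,|\Psi'(\kappa r/2)|$ for some $c>0$. Since $(\pi^2)'$ is bounded away from zero, there is $c'>0$ with
$$b'(r)\ge c'|\Psi'(\kappa r/2)|-\bar\Delta\kappa\,|\Psi'(\kappa r)| .$$
This is positive for large $r$. ∎

**Proof of Remark 1.** Restrict player 1 to $x\ge0$ in Lemma A. In Step 1, take the test density on $[0,\varepsilon]$. In Step 2, $\mu$ is supported on $[0,L]$ and $g$ is replaced by $g\,\mathbf 1_{x>0}$. The chain (5) and its equality analysis are unchanged, except that integrals over $[-L,L]$ are halved. This gives $L^3=3p$ and the laws of $L|X|$ and $L|Y|$. The proofs of Propositions 2 and 3(a) verify the equality condition exactly as before. Finally,
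$$\Pr(|Y|>|X|)=p\int_0^1\tfrac32(1-y^2)\big((1-w)y+wy^3\big)\,dy=\frac{p(3-2w)}8 .\qquad∎$$
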